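# On the sample size required for empirical approximation of solutions to Gaussian chance constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion showed that no sample size makes the empirical approximation of a Gaussian chance constrained program accurate for all cost vectors. We quantify the required sample size in his model, the minimization of a positive linear cost subject to $\mathbb P(\xi\le x)\ge p$, for regular $s$-dimensional Gaussian $\xi$ and $p\ge0.9$. Let $\kappa$ be the ratio of the sum of the standardized cost coefficients to the smallest one. Up to logarithms, $s\kappa/((1-p)\varepsilon^3)$ samples give every component of the solution to within $\varepsilon$ standard deviations. This holds for every covariance matrix, simultaneously for all costs with ratio at most $\kappa$, and with explicit constants. For a single cost vector and a well-conditioned correlation matrix, the factor $s$ disappears. For independent components and small $\varepsilon$, both sample sizes are necessary up to logarithms, the simultaneous one for fixed $p$ and $\kappa$ above a constant multiple of $s$.

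**Keywords:** chance constrained programming, sample average approximation, convergence of solution sets, sample size, exponential estimates, Ehrhard's inequality

## 1 Introduction

The basic chance constrained program with random right-hand side is

$$\min\{c^Tx\mid \mathbb P(\xi\le x)\ge p\}. \tag{1}$$

Throughout, $\xi\sim\mathcal N(\mu,\Sigma)$ has dimension $s\ge2$, the matrix $\Sigma$ is positive definite, all components of $c$ are positive, and $p\in[0.9,1)$. In the empirical (sample average) approximation of (1), $\xi$ is replaced by a vector $\eta^N$ that is uniformly distributed on an i.i.d. sample of $\xi$ of size $N$. Denote the two solution sets by $\Psi_{c,\xi,p}$ and $\Psi_{c,\eta^N,p}$. The first is a singleton $\{x^*\}$ by Lemma 2 below, and the second is nonempty and finite. With $\sigma_i$ the standard deviation of $\xi_i$, their Hausdorff distance in the standardized maximum norm is

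$$d_N(c):=\max\{|z_i-x_i^*|/\sigma_i\mid z\in\Psi_{c,\eta^N,p},\ i=1,\dots,s\}.$$

We ask how large $N$ must be for $d_N(c)\le\varepsilon$ to hold with high probability.

The standard results on sampled chance constraints concern feasibility, optimal values and qualitative convergence of solutions [2, 9, 12]. The recent rates in [11, 16] treat sampled objectives. For solutions of (1), the Hölder stability theory of Henrion and Römisch [5] gives, under strong log-concavity, an exponential estimate whose decay coefficient is of order $\varepsilon^4$. That coefficient contains unknown constants depending on the problem. Henrion [4] proved that for every sample some cost vector makes $d_N(c)$ arbitrarily large. He deduced that the coefficient has infimum zero over $c$, already for $\Sigma=I_s$, and he expected much worse behaviour in higher dimension. It remained open how the sample size depends on costs, correlations and dimension.

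The answer is governed by one number that can be read off from the data:

$$\kappa(c):=\frac{\sum_jc_j\sigma_j}{\min_jc_j\sigma_j}\ \ge s.$$

Our main result (Theorem 3) is an exponential estimate for $\varepsilon\le1/3$ with the decay coefficient

$$\vartheta=\frac{(1-p)\,\varepsilon^3}{4000\,\kappa\log(\kappa/(1-p))}. \tag{2}$$

It holds simultaneously for all $c$ with $\kappa(c)\le\kappa$, however close $\Sigma$ is to being singular. For each fixed $\Sigma$ and small $\varepsilon$, the coefficient has the right order up to logarithms (Proposition 1). Omitting logarithms, we obtain the following sample sizes for small $\varepsilon$. Here $\Lambda^2$ is the largest diagonal entry of the inverse correlation matrix.

| | sufficient, any $\Sigma$ | necessary, $\Sigma=I_s$ |
|---|---|---|
| one $c$ with $\kappa(c)=\kappa$ | $\min\{s,\Lambda\}\,\kappa/((1-p)\varepsilon^3)$ | $\kappa/((1-p)\varepsilon^3)$ |
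| all $c$ with $\kappa(c)\le\kappa$ | $s\kappa/((1-p)\varepsilon^3)$ | $s\kappa/\varepsilon^3$ ($p$ fixed, $\kappa\ge C_ps$) |

The exponent 3 reflects the cube-root behaviour familiar from estimators defined by indicator functions [7, 10]. Those arguments compare a growth condition with the fluctuation of the whole objective. In (1), the fluctuation caused by expensive components would then mask the cheap ones. We instead trap the empirical solution, component by component, between exact solutions at nearby probability levels.

Several ingredients have precedents. Comparison through componentwise maxima and minima goes back to Topkis [14]. The optimality condition of (1) is a polyhedral Gaussian Minkowski problem, for which Huang, Xi and Zhao [6] derived uniqueness from Ehrhard's inequality. Inequality (6) below is the polyhedral form of an inequality of Kolesnikov and Milman [8]. The touching and iteration arguments are modelled on maximum principles for elliptic equations.

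## 2 Main Result

Shifting and scaling the components, and scaling $c$, changes neither $d_N(c)$ nor $\kappa(c)$. We therefore assume in the proofs that $\mu=0$, $\sigma_i=1$ and $\sum_ic_i=1$. Then $\kappa(c)\le\kappa$ means $c_i\ge1/\kappa$ for all $i$. Put

$$\alpha:=1-p,\qquad R:=\sqrt{2\log(\kappa/\alpha)},\qquad r:=\sqrt{2+2\log\kappa}.$$

Note that $R>2.4$ and $r\le\min\{R,\sqrt{2\kappa}\}$.

Let $P$ be the law of $\xi$ and $P_N$ the empirical measure. With $K(x):=\{y\mid y\le x\}$, write $F(x):=P(K(x))$ and $F_N(x):=P_N(K(x))$. The operations $\vee$, $\wedge$ and $(\cdot)_+$ act componentwise, $e_i$ is the $i$-th unit vector, and $\mathbf 1:=\sum_ie_i$. The standard normal density $\varphi$ and distribution function $\Phi$ satisfy

$$1-\Phi(t)\le\varphi(t)/t\le2(1-\Phi(t))\qquad(t\ge1). \tag{3}$$

Finally, set $g:=\nabla F$, $M:=-\nabla^2F$ and $G:=\Phi^{-1}\circ F$. The derivative $g_j(x)$ is the integral of the density of $\xi$ over the facet $\{y\le x,\ y_j=x_j\}$, so $0<g_j(x)\le\varphi(x_j)$.

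We use two known results. The first consists of Ehrhard's inequality for the sets $K(x)$ and Prékopa's theorem on marginals of log-concave functions.

**Theorem 1 ([3], [13]).** *The functions $G$ and $\log g_1,\dots,\log g_s$ are concave on $\mathbb R^s$.*

**Theorem 2 (Vapnik and Chervonenkis, see [1, Theorem 5.1]).** *Let a class of Borel sets cut out at most $S$ subsets from any $2N$ points, and let $\vartheta>0$. Outside an event of probability at most $8Se^{-\vartheta N}$, all sets $A$ of the class satisfy*

$$P(A)-P_N(A)\le2\sqrt{\vartheta P(A)},\qquad P_N(A)-P(A)\le2\sqrt{\vartheta P_N(A)}.$$

By the arithmetic-geometric mean inequality, these two estimates imply

$$|P_N(A)-P(A)|\le\gamma P(A)+4\vartheta/\gamma\qquad\forall\gamma\in(0,1]. \tag{4}$$

Let $\mathbb E_j$ denote expectation conditional on $\xi_j=x_j$ and $\xi\le x$. Translating the facet gives

$$g_j(x+h)=g_j(x)\,\mathbb E_j\exp\left(-h^T\Sigma^{-1}\xi-\tfrac12h^T\Sigma^{-1}h\right). \tag{5}$$

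The following lemma is what removes $\Sigma$ from the estimates.

**Lemma 1.** *Let $F(x)>1/2$, and evaluate $g,M,G$ at $x$. Then $M$ is positive definite, and $w:=M^{-1}g$ satisfies*

$$g^Tw\le\varphi(G)/G,\qquad \mathbf 1^Tg\ge\varphi(G),\qquad w_i\ge1/x_i>0 .$$

*If $F(x)\ge7/8$, then also $w_i\le x_i$ for all $i$.*

*Proof.* We have $x_i\ge G>0$. Differentiating $F=\Phi\circ G$ twice and using the concavity of $G$, we obtain

$$v^TMv\ge\frac{G}{\varphi(G)}(g^Tv)^2\qquad\forall v\in\mathbb R^s. \tag{6}$$

Mixed second derivatives of a distribution function are nonnegative, so the off-diagonal entries of $M$ are nonpositive. Hence $v^TMv\ge|v|^TM|v|$, which is positive for $v\ne0$ by (6). A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, so $M^{-1}\ge0$.

Taking $v=w$ in (6) gives the first inequality. Since $1-F(x+t\mathbf 1)\le s(1-\Phi(t))$, we have $\liminf_{t\to\infty}G(x+t\mathbf 1)/t\ge1$. Concavity yields $\mathbf 1^T\nabla G\ge1$, which is the second inequality.

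Differentiating (5) in the direction $\Sigma e_i$ gives $(M\Sigma e_i)_j=g_j\mathbb E_j\xi_i\le x_ig_j$. Applying $M^{-1}$, we get $\Sigma e_i\le x_iw$. The $i$-th component reads $1\le x_iw_i$.

For the last assertion, observe that the derivative of $\log g_j$ in the direction $-w$ equals $(Mw)_j/g_j=1$ for every $j$. By Theorem 1, $g(x-tw)\le e^tg(x)$ for all $t\ge0$. Therefore

$$F(x)-F(x-w)=\int_0^1g(x-tw)^Tw\,dt\le(e-1)\varphi(G)/G .$$

If $F(x)\ge7/8$, then $G>1.1$ and $\varphi(G)/G<0.2$, so the right-hand side is less than $3/8$. Thus $\Phi(x_i-w_i)\ge F(x-w)>1/2$, and $w_i<x_i$. ∎

In particular, $F$ is strictly concave on the convex set $\{F>1/2\}$. If $F(y),F(z)\ge7/8$, then $F(y\wedge z)\ge3/4$, and concavity gives

$$P(K(y)\setminus K(z))=F(y)-F(y\wedge z)\ge g(y)^T(y-z)_+, \tag{7}$$

$$P(K(z)\setminus K(y))\le F(y\vee z)-F(y)\le g(y)^T(z-y)_+. \tag{8}$$

Next we show that the exact solution increases with the probability level, at a controlled speed in every component.

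**Lemma 2.** *Let $\kappa(c)\le\kappa$. There are $\theta\in[\alpha,2\alpha R]$ and a smooth curve $x(\tau)$, $\tau\ge-1/10$, with the following properties. The point $x(\tau)$ is the unique solution of (1) at the level $q(\tau):=F(x(\tau))\ge7/8$, and $q(0)=p$. Each $x_i(\tau)$ increases strictly to infinity, and*

$$g(x(\tau))=e^{-\tau}\theta c. \tag{9}$$

*Moreover, for $|\tau|\le1/10$,*

$$e^{-\tau}\theta\ge\alpha,\qquad1\le x_i(\tau)\le R,\qquad 1/R\le x_i'(\tau)\le R,\qquad q'(\tau)\ge0.9\,\alpha/r. \tag{10}$$

*Proof.* At a level $q\in(1/2,1)$ the feasible set is closed and bounded below, so a solution exists. By strict concavity it is unique, and it is characterized by $F(x)=q$ and $g(x)=\theta_qc$ with $\theta_q>0$. Put $\theta:=\theta_p$ and $\tau:=\log(\theta/\theta_q)$. As $M$ is positive definite, the implicit function theorem applies and gives

$$dx/d\tau=w,\qquad dq/d\tau=g^Tw>0.$$

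For $q\ge7/8$, Lemma 1 and (3) show that $g^Tw\le2(1-q)$. Hence $\tau\to\infty$ as $q\to1$, and $\tau\le-\frac12\log\frac54<-\frac1{10}$ at $q=7/8$. This defines the curve. From $x_ix_i'\ge1$ we get $x_i(\tau)\to\infty$.

Let $G_0:=\Phi^{-1}(p)>1.28$ and $|\tau|\le1/10$. Lemma 1 and (3) give $\theta\ge\varphi(G_0)\ge\alpha G_0$, so $e^{-\tau}\theta\ge\alpha$. The inequality $\varphi(x_i)\ge g_i\ge e^{-\tau}\theta/\kappa$ then yields both $x_i\le R$ and

$$x_i^2\le G_0^2+2\log\kappa+1/5\le G_0^2r^2 .$$

Also $x_i\ge\Phi^{-1}(7/8)>1$. The bounds on $x_i'$ follow from Lemma 1, as does $q'\ge\sum_ig_i/x_i\ge e^{-\tau}\theta/(G_0r)\ge0.9\alpha/r$. Finally, $\theta/R\le g^Tw\le2\alpha$ at $\tau=0$. ∎

Almost surely, the first components of the sample points are distinct. In this case every $z\in\Psi_{c,\eta^N,p}$ satisfies

$$c^Ty=c^Tz\ \Longrightarrow\ F_N(y)\le F_N(z). \tag{11}$$

Otherwise a slight decrease of $y_1$, which loses at most one sample point, would produce a feasible point cheaper than $z$.

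Let $\mathcal A$ be the class of sets $K(y)\setminus K(z)$ with $y,z\in(\mathbb R\cup\{\infty\})^s$. It cuts out at most $(2N+1)^{2s}$ subsets from $2N$ points.

**Lemma 3.** *Let $\kappa(c)\le\kappa$ and $0<\delta\le1/10$. Assume that (4) holds on $\mathcal A$ with $\vartheta\le\alpha\delta^2/(64r^2)$. Then every $z\in\Psi_{c,\eta^N,p}$ satisfies $F(z)\ge7/8$ and $c^Tz=c^Tx(\hat\tau)$ for some $\hat\tau\in[-\delta,\delta]$.*

*Proof.* Take $\gamma:=\delta/(4r)$, so that $4\vartheta/\gamma\le\alpha\gamma$. By (10), $q(-\delta)\le p-3.6\alpha\gamma$ and $q(\delta)\ge p+3.6\alpha\gamma$.

Applying (4) to the complement of $K(z)$ gives $1-F(z)\le\alpha(1+\gamma)/(1-\gamma)\le\alpha(1+3\gamma)$. Hence $F(z)\ge q(-\delta)\ge7/8$ and $c^Tz\ge c^Tx(-\delta)$. Applying (4) to the complement of $K(x(\delta))$ gives

$$1-F_N(x(\delta))\le(1+\gamma)\alpha(1-3.6\gamma)+\alpha\gamma\le\alpha .$$

So $x(\delta)$ is empirically feasible, and $c^Tz\le c^Tx(\delta)$. The assertion follows by continuity. ∎

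We can now prove the main result.

**Theorem 3.** *Let $\Sigma$ be any positive definite matrix, $p\in[0.9,1)$, $\kappa\ge s\ge2$ and $0<\varepsilon\le1/3$. With $\vartheta$ from (2), one has for all $N$*

$$\mathbb P\big(d_N(c)>\varepsilon\ \text{ for some } c \text{ with }\kappa(c)\le\kappa\big)\le8(2N+1)^{2s}e^{-\vartheta N}.$$

*Proof.* By Theorem 2, it suffices to consider a sample without ties for which (4) holds on $\mathcal A$. This condition does not involve $c$. Fix $c$ with $\kappa(c)\le\kappa$ and $z\in\Psi_{c,\eta^N,p}$. Put $\delta:=\varepsilon/(3R)\le1/20$. Since $\vartheta=\alpha\varepsilon^3/(2000\kappa R^2)$ and $r^2\le2\kappa$, Lemma 3 applies and provides $\hat\tau$. Define

$$a^-(\tau):=c^T(x(\tau)-z)_+,\qquad a^+(\tau):=c^T(z-x(\tau))_+ .$$

Both functions are continuous. The first is nondecreasing, the second is nonincreasing, and they agree at $\hat\tau$. Let

$$B:=\max\{a^-(\hat\tau-\delta),\,a^+(\hat\tau+\delta)\}.$$

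There are $\tau_1\in[\hat\tau-\delta,\hat\tau]$ and $\tau_2\in[\hat\tau,\hat\tau+\delta]$ with $a^-(\tau_1)=a^+(\tau_2)=B$. One of them can be taken at distance $\delta$ from $\hat\tau$, so that $\tau_2-\tau_1\ge\delta$.

The point $(z\vee x(\tau_1))\wedge x(\tau_2)$ has the same cost as $z$. Passing to it from $z$ gains all sample points in $K(x(\tau_1))\setminus K(z)$ and loses at most those in $K(z)\setminus K(x(\tau_2))$. By (11),

$$P_N\big(K(x(\tau_1))\setminus K(z)\big)\le P_N\big(K(z)\setminus K(x(\tau_2))\big).$$

Put $b:=e^{-\tau_1}\theta B\ge\alpha B$. By (7), (8) and (9), the set on the left has true probability at least $b$, and the set on the right has true probability at most $e^{-\delta}b$. Thus (4) with $\gamma=\delta/4$ yields

$$\big(1-\delta/4-(1+\delta/4)e^{-\delta}\big)\,b\le32\vartheta/\delta .$$

The factor in front of $b$ is at least $\delta/2-9\delta^2/32\ge0.48\,\delta$. Consequently

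$$\kappa B\le\frac{67\kappa\vartheta}{\alpha\delta^2}=\frac{603}{2000}\,\varepsilon<\frac\varepsilon3 .$$

Since $c_i\ge1/\kappa$, the definition of $B$ gives

$$x_i(-2\delta)-\varepsilon/3\le z_i\le x_i(2\delta)+\varepsilon/3\qquad(i=1,\dots,s).$$

By (10), $|z_i-x_i(0)|\le2\delta R+\varepsilon/3=\varepsilon$. ∎

Theorem 3 shows that a sample size of order

$$\vartheta^{-1}\big(s\log(s/\vartheta)+\log(1/\beta)\big)$$

gives precision $\varepsilon$ with confidence $1-\beta$. As in [4, Theorem 2], the cost vector may be chosen after the sample has been seen. At a given level $p$, a large $\kappa(c)$ is therefore the only source of the ill-conditioning found there. Near singularity of $\Sigma$ cannot cause it, and the dependence on the dimension is polynomial.

## 3 The sample size for a fixed cost vector

If $c$ is fixed in advance, the factor $s$ can be replaced by

$$\Lambda:=\max_j\sigma_j\sqrt{(\Sigma^{-1})_{jj}}\ \ge1,$$

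which equals one for independent components. The proof changes one component at a time and requires the following estimate. We write $\|h\|_*:=(h^T\Sigma^{-1}h)^{1/2}$, so that $\|e_j\|_*\le\Lambda$ after standardization.

**Lemma 4.** *Let $g_j(x)=e^{-u^2/2}$ with $u>0$. Then $u\ge|x_j|$, and for all $h\in\mathbb R^s$,*

$$-2u\|h\|_*-\tfrac12\|h\|_*^2\le\log\frac{g_j(x+h)}{g_j(x)}\le2u\|h\|_* .$$

*Proof.* The first claim follows from $g_j(x)\le\varphi(x_j)$. Let $U:=h^T\Sigma^{-1}\xi$. Given $\xi_j=x_j$, the variable $U$ is Gaussian with mean $h_jx_j$ and variance at most $\|h\|_*^2$, and the event $\xi\le x$ has probability at least $e^{-u^2/2}$. By Jensen's inequality,

$$t\,\mathbb E_j(U-h_jx_j)\le\tfrac12t^2\|h\|_*^2+\tfrac12u^2\qquad\forall t\in\mathbb R.$$

Optimizing over $t$ and using $|h_j|\le\|h\|_*$, we get $|\mathbb E_jU|\le2u\|h\|_*$. The lower estimate follows from (5) and Jensen's inequality. The upper one holds because $\log g_j$ is concave with derivative $-\mathbb E_jU$ in the direction $h$. ∎

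**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\Sigma$ be positive definite, $p\in[0.9,1)$, $\kappa(c)\le\kappa$, $0<\varepsilon\le1/5$ and $0<\beta\le1/2$. Then $\mathbb P(d_N(c)>\varepsilon)\le\beta$ whenever*

$$\frac N{\log(N/\beta)}\ge C\,(\Lambda+\log s)\,\frac{\kappa R^4}{(1-p)\,\varepsilon^3}. \tag{12}$$

*Proof.* For $k=1,\dots,s$, let $\mathcal A_k$ consist of the sets $K(x(\tau))\setminus K(y)$ for which $y_j<x_j(\tau)$ holds for at most $k$ indices $j$. Let $\mathcal B$ consist of the slabs

$$S_j(\tau,I):=\{y\mid y_j-x_j(\tau)\in I,\ y_i\le x_i(\tau)\ (i\ne j)\},$$

where $I$ is an interval. Because the curve $x(\tau)$ is increasing, these classes cut out at most $s^k(2N+1)^{k+1}$ and $s(2N+1)^3$ subsets from $2N$ points, respectively.

Put $L:=\log(N/\beta)$ and note that (12) implies $N\ge s$. By Theorem 2, there is an absolute constant $C_0$ such that, with probability at least $1-\beta$, estimate (4) holds with $\vartheta=C_0kL/N$ on every $\mathcal A_k$, on $\mathcal B$ (with $k=1$) and on $\mathcal A$ (with $k=s$). Fix such a sample without ties, and set

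$$\delta:=\frac\varepsilon{9R},\qquad\Delta:=\frac{8C_0L}{\alpha\delta^2N},\qquad h:=\kappa\Delta .$$

Then $9\delta<1/10$, and (4) with $\gamma=\delta$ gives

$$|P_N(A)-P(A)|\le\delta P(A)+k\theta\delta\Delta/2 \tag{13}$$

on these classes. For large $C$, condition (12) implies the hypothesis of Lemma 3 and

$$hR(3\Lambda+\log s)\le\delta . \tag{14}$$

Let $z\in\Psi_{c,\eta^N,p}$, and let $\hat\tau$ and $a^-$ be as before.

*Probabilities of slabs.* We have $P(S_j(\tau,I))=\int_Ig_j(x(\tau)+te_j)\,dt$. Let $|\rho|\le1/10$. At $x(\rho)$, the number $u$ of Lemma 4 lies in $[1,R]$. It increases along the curve, and the function $-u^2/2+2\Lambda hu$ decreases for $u\ge1$. Lemma 4 and (14) thus give, for $|t|\le h$,

$$g_j(x(\rho)+te_j)\ge e^{-\rho-\delta}\theta c_j,\qquad g_j(x(\tau)+te_j)\le e^{-\rho+\delta}\theta c_j\quad\forall\tau\ge\rho. \tag{15}$$

*Reducing the cost.* Let $|\rho|<1/10$ and $0<\Delta'\le\Delta$. Let $y$ be any point with $\bar\tau:=\min\{\tau\mid y\le x(\tau)\}\ge\rho$. Then $y_j=x_j(\bar\tau)$ for some $j$. Decreasing $y_j$ by $\Delta'/c_j\le h$ lowers the cost by $\Delta'$ and loses only sample points in $S_j(\bar\tau,(-\Delta'/c_j,0])$. By (13) and (15), $F_N$ decreases by at most

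$$\theta\big(e^{-\rho+2\delta}\Delta'+\delta\Delta/2\big). \tag{16}$$

*The lower bound on $z$.* Let $k(\tau)$ be the number of indices with $z_j<x_j(\tau)$. We claim that

$$a^-(\tau)\le k(\tau)\Delta\qquad\forall\tau\in[\hat\tau-7\delta,\hat\tau-6\delta]. \tag{17}$$

Write $a=a^-(\tau)$ and $k=k(\tau)$, where we may assume $k\ge1$. Passing from $z$ to $z\vee x(\tau)$ raises the cost by $a$. By (7), (9) and (13), it raises $F_N$ by at least $\theta((1-\delta)e^{-\tau}a-k\delta\Delta/2)$.

Now remove the additional cost in $\lceil a/\Delta\rceil$ equal portions. Before each removal the cost exceeds $c^Tx(\hat\tau)$, so (16) applies with $\rho=\hat\tau$. The final point has the same cost as $z$, and (11) yields

$$\big((1-\delta)e^{-\tau}-e^{-\hat\tau+2\delta}-\delta/2\big)\,a\le(k+1)\delta\Delta/2\le k\delta\Delta .$$

The factor in front of $a$ is at least $e^{-\hat\tau}(e^{4\delta}-e^{2\delta})-\delta/2\ge\delta$. This proves (17).

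The function $a^-$ is absolutely continuous. By (10) and (17), almost everywhere on the interval in (17),

$$(a^-)'(\tau)\ge\frac{k(\tau)}{\kappa R}\ge\frac{a^-(\tau)}{hR}.$$

Integrating and using (14), we obtain $a^-(\hat\tau-7\delta)\le e^{-\delta/(hR)}s\Delta\le\Delta$. Since $h\le\delta/R$, it follows that

$$z\ge x(\hat\tau-7\delta)-h\mathbf 1\ge x(\hat\tau-8\delta).$$

*The upper bound on $z$.* The largest $\tau_0$ with $x(\tau_0)\le z$ lies in $[\hat\tau-8\delta,\hat\tau]$, and $z_j=x_j(\tau_0)$ for some $j$. Increasing $z_j$ by $\Delta/c_j$ gains the slab $S_j(\tau_0,(0,\Delta/c_j])$. By (13) and (15), $F_N$ rises by at least $\theta\Delta(e^{-\hat\tau-3\delta}-\delta/2)$.

Suppose that $z\not\le x(\hat\tau+7\delta)$. Then (16) with $\rho=\hat\tau+7\delta$ restores the original cost at a loss of at most $\theta\Delta(e^{-\hat\tau-5\delta}+\delta/2)$. The net gain is at least $\theta\Delta\delta(2e^{-\hat\tau-5\delta}-1)>0$, contradicting (11).

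Hence $x(-9\delta)\le z\le x(9\delta)$, and (10) gives $d_N(c)\le9\delta R=\varepsilon$. ∎

## 4 Sharpness of the exponential estimates

Theorem 4 of [4] shows that the decay coefficient obtainable from Hölder stability degenerates as $c$ varies. The next statement concerns the true error probability. Together with Theorem 3, it identifies the decay coefficient as $(1-p)\varepsilon^3/\kappa(c)$, up to a factor of order $\Lambda^2R^5$.

**Proposition 1.** *There is an absolute constant $C$ such that, for positive definite $\Sigma$, $p\in[0.9,1)$, $\kappa=\kappa(c)$ and $0<\varepsilon\le1/(C\Lambda R)$,*

$$\liminf_{N\to\infty}N^{-1}\log\mathbb P(d_N(c)>\varepsilon)\ge-C\Lambda^2R^3(1-p)\varepsilon^3/\kappa .$$

*Proof.* Let $c_1=1/\kappa$ and $x:=x(0)$. The point $y:=x+2\varepsilon e_1-2\varepsilon(c_1/c_2)e_2$ has the same cost as $x$. By Lemma 4,

$$g_j(x+te_1-t'e_2)=\theta c_j(1+O(\Lambda R\varepsilon))\qquad(0\le t,t'\le3\varepsilon).$$

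Hence $F(y)>p-m$, where $m:=C_1\theta c_1\Lambda R\varepsilon^2$ and $C_1$ is absolute. Moreover, the slabs

$$S_k:=\{v\mid k\varepsilon<v_1-x_1\le(k+1)\varepsilon,\ v_i\le y_i\ (i\ge2)\}\qquad(k=1,2)$$

have probability $\theta c_1\varepsilon(1+O(\Lambda R\varepsilon))$, which exceeds $m$ if $C$ is large.

Define $Q$ by rescaling the density of $P$ on each slab so that the mass $m$ moves from $S_2$ to $S_1$. Since $\theta\le2\alpha R$, the relative entropy satisfies

$$D(Q\|P)\le m^2/P(S_1)+m^2/P(S_2)=O(\Lambda^2R^3\alpha\varepsilon^3/\kappa).$$

We have $Q(K(y))>p$, so $Q(K(y'))>p$ for some $y'$ strictly cheaper than $x$. On the compact set $\{v\mid\|v-x\|_\infty\le\varepsilon,\ c^Tv\le c^Ty'\}$ we have $Q(K(v))=F(v)<p$. By the Glivenko–Cantelli theorem, the event $E$ that all empirical solutions are farther than $\varepsilon$ from $x$ satisfies $Q^N(E)\to1$. The entropy inequality $Q^N(E)\log(1/P^N(E))\le ND(Q\|P)+\log2$ completes the proof. ∎

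For independent components, a bound of the same form holds for every $N$.

**Theorem 5.** *There is an absolute constant $C$ such that, for $\Sigma=I_s$, $p\in[0.9,1)$, $\kappa=\kappa(c)$, $0<\varepsilon\le1/(10R)$ and all $N$,*

$$\mathbb P(d_N(c)>\varepsilon)\ge\tfrac14\exp\big(-CR^3(1-p)\varepsilon^3N/\kappa\big).$$

*Proof.* Let $c_1=1/\kappa$ and $x:=x(0)$. The function $\lambda:=\varphi/\Phi$ is decreasing, and $g_i(x)=p\lambda(x_i)$. By Lemma 2, $1\le x_2\le x_1\le R$ and $\varphi(x_1)=O(\alpha R/\kappa)$.

Put $x':=x+3\varepsilon e_1-te_2$, where $t>0$ is determined by $F(x'+4\varepsilon\mathbf 1)=F(x+4\varepsilon\mathbf 1)$. Since $\lambda=(\log\Phi)'$ decreases,

$$t\le3\varepsilon\,\lambda(x_1+4\varepsilon)/\lambda(x_2+4\varepsilon).$$

In particular, $t\le3\varepsilon$ and $t=O(\varepsilon\varphi(x_1)/\varphi(x_2))$.

For $y\in\{x,x'\}$, define the censored observation $T_y(\xi):=(\xi-y)\vee(-4\varepsilon\mathbf 1)$ if $\xi\le y+4\varepsilon\mathbf 1$, and $T_y(\xi):=*$ otherwise. Restrict the empirical problem to the points $y+v$ with $\|v\|_\infty\le4\varepsilon$. As a problem in $v$, it is determined by the censored sample, in the same way for both choices of $y$. Let $E$ be the set of censored samples for which it has a solution with $\|v\|_\infty\le\varepsilon$.

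If $d_N(c)\le\varepsilon$, both cubes contain $\Psi_{c,\eta^N,p}$, so the restricted solution set is $\Psi_{c,\eta^N,p}-y$. The $T_x$-sample then belongs to $E$. The $T_{x'}$-sample does not, because its solutions have $v_1\le-2\varepsilon$. Le Cam's inequality [15, Lemma 2.3] therefore gives

$$2\,\mathbb P(d_N(c)>\varepsilon)\ge\tfrac12\rho^{2N}, \tag{18}$$

where $\rho$ is the Hellinger affinity of the laws of $T_x(\xi)$ and $T_{x'}(\xi)$.

Both laws give the same mass to $*$. Conditional on its complement, they are product measures that differ only in the first two factors. Hence $\rho\ge\rho_1\rho_2$, with $\rho_i$ the affinity of the $i$-th factors. Such a factor consists of an atom of mass at least $1/2$ at $-4\varepsilon$ and the density $\varphi(y_i+\cdot)/\Phi(y_i+4\varepsilon)$ on $(-4\varepsilon,4\varepsilon]$. The two densities have mass $O(\varepsilon\varphi(x_i))$ and ratio $1+O(R|x_i-x_i'|)$. Thus $\rho_i\ge1/2$ and

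$$1-\rho_i=O\big(\varepsilon\varphi(x_i)R^2|x_i-x_i'|^2\big)=O(\varepsilon^3R^2\varphi(x_1))=O(\alpha R^3\varepsilon^3/\kappa)\qquad(i=1,2).$$

Inserting $\rho_i\ge e^{-2(1-\rho_i)}$ into (18) proves the theorem. ∎

Finally, the additional factor $s$ in Theorem 3 cannot be avoided. Each of about $s$ cost coefficients can be adapted to the sample, and their effects accumulate in a single component of the solution.

**Theorem 6.** *For each $p\in[0.9,1)$ there is a constant $C_p$ with the following property. Let $\Sigma=I_s$, $\kappa\ge C_ps$ and $0<\varepsilon\le1/(C_pR^2)$. If*

$$\mathbb P\big(d_N(c)\le\varepsilon\ \text{ for all } c\text{ with }\kappa(c)\le\kappa\big)\ge0.9, \tag{19}$$

*then $N\ge s\kappa/(C_pR^3\varepsilon^3)$.*

*Proof.* The constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $p$, and $C_p$ is chosen last. Theorem 5, applied to any $c$ with $\kappa(c)=\kappa$, gives $N\gtrsim\kappa/(R^3\varepsilon^3)$. We may therefore assume that $s$ exceeds a large constant.

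*The cost vectors.* Let $n:=\lfloor s/2\rfloor-1$ and group the indices $3,\dots,2n+2$ into $n$ pairs. With $\ell:=-\log\Phi$, consider numbers $u<u'\le b$ satisfying

$$\ell(u)=2\ell(u'),\qquad3n\ell(u')+(s-2n)\ell(b)=-\log p .$$

Then $u\ge1$ and $\ell(u')\asymp1/s$. Each $\omega\in\{0,1\}^n$ selects one member of every pair. Let $x^\omega$ have the value $u'$ at the selected indices, $u$ at their partners, and $b$ at the unpaired indices. Then $F(x^\omega)=p$, so $x^\omega$ solves (1) for the cost vector $c^\omega$ proportional to $g(x^\omega)$. Note that $c_1^\omega=c_2^\omega$.

The number $\kappa(c^\omega)=\sum_i\lambda(x_i^\omega)/\lambda(b)$ does not depend on $\omega$. It is $O(s)$ when $b=u'$, because $\lambda(t)\asymp t\ell(t)$ for $t\ge1$, and it tends to infinity with $b$. We can thus choose $b$ with $\kappa(c^\omega)=\kappa$. By Lemma 2, we have $b\le R$ and $\sum_i\varphi(x_i^\omega)=O(R)$, and $g_1:=g_1(x^\omega)$ satisfies $1/\kappa\lesssim g_1\lesssim R/\kappa$. Put

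$$m:=N\varepsilon g_1\gtrsim1/(R^3\varepsilon^2)\ge C_p^2 .$$

*A necessary condition for accuracy.* For $|t-b|\le\varepsilon$ and $b-4\varepsilon\le t'\le t''\le b+\varepsilon$, define

$$A_\omega(t):=\{y\mid t<y_1\le b+2\varepsilon,\ y_2\le b-4\varepsilon,\ y_i\le x^\omega_i-\varepsilon\ (i\ge3)\},$$

$$B_\omega(t',t''):=\{y\mid y_1\le b+\varepsilon,\ t'<y_2\le t'',\ y_i\le x^\omega_i+\varepsilon\ (i\ge3)\}.$$

Their probabilities do not depend on $\omega$. Up to factors $1+O(\varepsilon R)$, they equal $g_1(b+2\varepsilon-t)$ and $g_1(t''-t')$, respectively. Write $\#A:=NP_N(A)$.

Suppose that $d_N(c^\omega)\le\varepsilon$. Let $z$ be an empirical solution and put $d:=b+2\varepsilon-z_1\in[\varepsilon,3\varepsilon]$. Applying (11) to $z+d(e_1-e_2)$ gives

$$\#A_\omega(z_1)\le\#B_\omega(z_2-d,z_2). \tag{20}$$

The values of $NP$ on these two sets differ by $O(m\varepsilon R)$.

*Adapting $\omega$ to the sample.* Let $Z:=\max_\omega\#A_\omega(b+\varepsilon)$, and let $\hat\omega$ be the first maximizer in some fixed order. Both depend only on the sample points in $W:=\{y\mid b+\varepsilon<y_1\le b+2\varepsilon\}$. Since $NP(W)=O(m)$ and one sample point changes $Z$ by at most one, the Efron–Stein inequality gives $\operatorname{Var}Z=O(m)$.

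For a paired index $i$, let $D_i$ consist of those $y\in\bigcup_\omega A_\omega(b+\varepsilon)$ for which $y_i$ is the only paired component exceeding $u-\varepsilon$. These sets are disjoint and have a common expected count $\nu:=NP(D_i)\asymp m/s$. The set $A_\omega(b+\varepsilon)$ contains $D_i$ if $\omega$ selects $i$, and is disjoint from $D_i$ otherwise.

For a pair $(i,i')$, the difference $X:=\#D_i-\#D_{i'}$ has $\mathbb EX^2=2\nu$ and $\mathbb EX^4\le2\nu+12\nu^2$. By Hölder's inequality, $\mathbb E|X|\ge2\nu/\sqrt{1+6\nu}$. Select in each pair the index with the larger count. This selection does not affect the expected count in $A_\omega(b+\varepsilon)\setminus\bigcup_iD_i$. Indeed, given the points in $\bigcup_iD_i$, the others are i.i.d. on its complement, and the probability of that set does not depend on $\omega$. Therefore

$$\mathbb EZ-NP(A_\omega(b+\varepsilon))\ge\frac{n\nu}{\sqrt{1+6\nu}}\gtrsim\min\{m,\sqrt{sm}\}. \tag{21}$$

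*The remaining counts.* Condition on the sample points in $W$. This fixes $\hat\omega$, and the other $N-\#W$ points are i.i.d. with law $P(\cdot\mid W^c)$. The sets $A_{\hat\omega}(t)\setminus W$ and $B_{\hat\omega}(b-4\varepsilon,t'')$ form two nested families in $W^c$, on which $NP=O(m)$. For each family, condition on the number of points in its largest set and apply the Dvoretzky–Kiefer–Wolfowitz inequality. That number and $\#W$ both have variance $O(m)$. Hence the supremum of $|\#A-NP(A)|$ over both families is $O(\sqrt m)$ in mean square. The same holds for the sets $B_{\hat\omega}(t',t'')$, which are differences of two members of the second family.

By Chebyshev's inequality, with probability at least $1/2$ these suprema and $|Z-\mathbb EZ|$ are all $O(\sqrt m)$. This event intersects the event in (19) in a set of positive probability. There, (20) for $\hat\omega$ and (21) give

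$$\min\{m,\sqrt{sm}\}\lesssim\sqrt m+m\varepsilon R .$$

Since $m$ and $s$ are large, the term $\sqrt m$ can be absorbed on the left. Since $\varepsilon R\le1/C_p$ is small, the minimum cannot equal $m$. Thus $m\gtrsim s/(\varepsilon R)^2$, and $N=m/(\varepsilon g_1)\gtrsim s\kappa/(R^3\varepsilon^3)$. ∎

The effect of the dimension alone is seen with balanced costs.

**Example 1.** Let $\xi\sim\mathcal N(0,I_s)$, $p=0.99$ and $\kappa=C_ps$, let $\varepsilon$ be as in Theorem 6, and require confidence $0.9$. For one cost vector with $\kappa(c)\le\kappa$, such as $c=\mathbf 1$, Theorems 4 and 5 show that the required sample size is $s/\varepsilon^3$ up to logarithms. If one sample has to serve all these cost vectors, Theorems 3 and 6 show that it is $s^2/\varepsilon^3$ up to logarithms. The linear upper bound persists for an autoregressive series with $\Sigma_{ij}=\varrho^{|i-j|}$ and fixed $|\varrho|<1$, because then $\Lambda^2\le(1+\varrho^2)/(1-\varrho^2)$ for every $s$.

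We have not optimized the numerical constants or the logarithmic factors. We also do not know whether the factor $\Lambda$ in Theorem 4 can be removed.
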